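# Private Synthetic Data That Can Be Analysed as Real: A Classification by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many confidential records are needed to release, under differential privacy, $m$ synthetic records that can be analysed as if they were a real sample, with no assumption on the population. On an infinite space this is impossible for arbitrary analyses, so we require it for all analyses invariant under a group $G$, such as relabellings of species or monotone changes of scale. We determine the answer for every permutation group. Let $\epsilon$ be the privacy level and $\alpha$ the total variation error. If $G$ is cellular of width $d$, as for $d$ populations sharing species, the answer is of exact order $m^{2d/(d+1)}/(\alpha\epsilon)$. For every other group it is $m\,s(m)/(\alpha\epsilon)$, up to logarithmic factors inside and outside $s$, where $s(m)$ counts the ways of adding one record to a sample of size $m$. Hence the only exponents below 2 are $1, 4/3, 3/2, 8/5,\dots$ Nested partitions have exponent 2, edge-exchangeable networks exponent 3, and $r$-variate ranks exponent $r+1$.

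**Key-words:** Differential Privacy, Synthetic Data, Exchangeable Random Structures, Permutation Groups

## 1. Introduction

### 1.1. The problem of analysing synthetic data as real

Synthetic data (Rubin (1993)) are most useful when the analyst can ignore how they were produced. Convergence of their empirical measure, the criterion of Wasserman and Zhou (2010), does not ensure this. It says nothing about the level of a test or the coverage of a credible set computed from the release.

Lazzarini (2023) and Menicucci et al. (2026) pursue this stronger goal with Bayesian nonparametric tools. They release draws from the posterior predictive distribution of a Pitman-Yor process, and propose to analyse them with the model of the confidential data. Their main technical object is the random partition induced by the sample, which is what remains of the data once the names of the categories are forgotten.

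Much of nonparametric statistics has the same form. Hierarchical species sampling models use several populations up to a common relabelling of species (Camerlenghi et al. (2019)). Edge-exchangeable models use a network up to a relabelling of vertices (Crane and Dempsey (2018)). Rank methods use the data up to monotone changes of scale. We ask for which symmetries a private release can stand in for a real sample, whatever the population, and at what cost.

### 1.2. Our contribution

We call the orbit of a sample under a group $G$ its *shape*. A mechanism is *faithful* if, for every population, it outputs a shape whose law is within total variation $\alpha$ of the shape of $m$ real observations. Theorem 4.1 gives the number $n$ of confidential records that faithfulness requires under $\epsilon$-differential privacy, for every $G$. To our knowledge no such classification was known. Table 1 lists some instances.

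| Shape of the data | Order of $\alpha\epsilon n$ |
|---|---|
| Species shared by $d$ populations | $m^{2d/(d+1)}$ |
| Nested partition with at least two levels | $m^2$ |
| Network sampled by edges | $m^3$ |
| Ranks in $\mathbb R^r$, ties allowed | $m^{r+1}$ |
| Table of $r\ge2$ attributes with unnamed categories | $m^{r+1}$ |
| Network sampled by vertices | $2^{m^{1-o(1)}}$ |

Table 1: The first row is sharp up to constants, the next four up to powers of $\log m$.

An individual is exposed when her record fills an otherwise empty position that can be recognised from the rest of the sample. With $k$ such positions, about $mk/(\alpha\epsilon)$ records are necessary. In a cellular group, positions can be recognised only through noisy frequencies, which produces the fractional exponents. In every other group, the population can be chosen so that almost all possible positions are recognisable, and a simple resampling mechanism is then nearly optimal.

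### 1.3. Outline of the paper

Section 2 gives the definitions and Section 3 discusses earlier work. Section 4 states the classification and constructs the mechanisms. Section 5 proves the lower bounds. Section 6 draws the statistical consequences, and Section 7 lists open questions. Appendix A proves a structural result on permutation groups.

## 2. Background material

### 2.1. Differential privacy definitions

Records take values in an infinite set $\mathbb X$, and $h$ is the Hamming distance on $\mathbb X^n$. A mechanism assigns a probability distribution $Q_n(\cdot\mid\mathbf x)$ to each $\mathbf x\in\mathbb X^n$.

**Definition 2.1.** *$Q_n$ is $(\epsilon,\delta)$-differentially private if $Q_n(B\mid\mathbf x)\le e^\epsilon Q_n(B\mid\mathbf x')+\delta$ for every event $B$ whenever $h(\mathbf x,\mathbf x')=1$. If $\delta=0$, it is $\epsilon$-differentially private (Dwork et al. (2006)).*

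Iterating the definition gives, for $h(\mathbf x,\mathbf x')\le t$,

$$Q_n(B\mid\mathbf x)\le e^{\epsilon t}Q_n(B\mid\mathbf x')+\delta\,\frac{e^{\epsilon t}-1}{e^\epsilon-1}.\tag{1}$$

We also use amplification by subsampling (Balle et al. (2018)). An $\epsilon_0$-differentially private mechanism, applied to $n_0$ records drawn without replacement out of $n$, is $\log(1+\frac{n_0}{n}(e^{\epsilon_0}-1))$-differentially private.

### 2.2. Exchangeable random shapes

Let $G$ be a group of permutations of $\mathbb X$, acting coordinatewise on tuples. The *shape* of $\mathbf y\in\mathbb X^m$ is its orbit, and $\mathcal S_m$ is the set of shapes. Every $G$-invariant statistic is a function of the shape. For the full symmetric group, the shape of a random sample is the exchangeable partition of Kingman (1978).

For finite $A\subset\mathbb X$, let $G_A$ be the subgroup fixing each point of $A$.

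**Definition 2.2.** *The extension number $s(\ell)$ is the supremum, over $|A|\le\ell$, of the number of orbits of $G_A$ on $\mathbb X$. The number $s_\infty(\ell)$ is defined in the same way, counting only infinite orbits.*

Thus $s(\ell)$ is the largest number of outcomes of a one-step predictive rule for the shape. For partitions $s(\ell)=\ell+1$, as in the Chinese restaurant process, and $s(\ell)\ge\ell+1$ for every group. All $s(\ell)$ are finite exactly when all $\mathcal S_m$ are finite. Such a group is called *oligomorphic* (Cameron (1990)).

The next notion is a form of one due to Schmerl (1990). We write $[d]=\{1,\dots,d\}$.

**Definition 2.3.** *$G$ is cellular of width $d$ if $\mathbb X$ can be identified with a disjoint union $F\cup\bigcup_{j=1}^J(I_j\times[d_j])$, where $F$ is finite, each $I_j$ is infinite and $d=\max_j d_j$, in such a way that:*

1. *$G$ preserves $F$ and permutes the cells $\{i\}\times[d_j]$;*
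2. *permuting each index set $I_j$ does not change the shape of any tuple.*

We call $j$ the *kind* of a cell. The basic example is $\mathbb N\times[d]$, where a record is a species and a population, and $G$ relabels the species.

### 2.3. Faithful mechanisms

Our mechanisms output an element $Z$ of $\mathcal S_m$, and single shapes are taken to be measurable. To publish a dataset, one releases a fixed representative of $Z$. Let $K(\cdot\mid\mathbf x)$ be the law of the shape of $m$ records drawn from $\mathbf x$ in order and without replacement.

**Definition 2.4.** *$Q_n$ is $(m,\alpha)$-faithful if, for every finitely supported $p$ and $\mathbf X\sim p^{\otimes n}$, the law of $Z$ is within total variation $\alpha$ of the law of the shape of $\mathbf Y\sim p^{\otimes m}$. It is uniformly $(m,\alpha)$-faithful if $\|Q_n(\cdot\mid\mathbf x)-K(\cdot\mid\mathbf x)\|_{\rm TV}\le\alpha$ for all $\mathbf x$.*

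Uniform faithfulness implies faithfulness. For a measurable mechanism, it gives the same bound for every population, discrete or not. Our upper bounds use the stronger notion and our lower bounds the weaker one.

We denote by $n_G(m,\alpha,\epsilon)$ the least $n$ for which an $\epsilon$-differentially private, $(m,\alpha)$-faithful mechanism exists. It is infinite if there is none.

## 3. Differentially private data release

### 3.1. Posterior predictive release

Lazzarini (2023) proves privacy guarantees for the Pitman-Yor mechanism that depend on the observed dataset. Menicucci et al. (2026) add a worst-case guarantee for the Dirichlet process, with $\delta$ of order $m/n$.

Posterior predictive sampling makes the confidential and synthetic data jointly exchangeable under the prior. It does not make the synthetic data a sample from the population. For example, with a uniform prior on a Bernoulli parameter $p$ and $n=m=1$, the released record equals one with probability $(1+p)/3$. Definition 2.4 addresses this difference.

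### 3.2. Private sampling

Raskhodnikova et al. (2021) introduced private sampling in total variation. They show that one observation from an alphabet of size $k$ costs $\Theta(k/(\alpha\epsilon))$ records, which rules out infinite alphabets.

For $m$ observations, Cheu and Nayak (2024) give an upper bound $m^2k/(\alpha\epsilon)$ under pure privacy and a lower bound of order $\sqrt m\,k/(\alpha\epsilon)$. They require independent outputs and ask about the version without this requirement, which is ours. Our arguments apply to finite alphabets too: Proposition 4.1 and Lemma 5.1 give the order $mk/(\alpha\epsilon)$. Zare Moayedi et al. (2026) treat Gaussian populations.

### 3.3. Anonymized histograms

Blocki et al. (2016), Suresh (2019) and Manurangsi (2022) study the private release of the sorted frequencies of a dataset. They obtain the optimal $\ell_1$ error, of order $\sqrt n$ for fixed $\epsilon$. These results concern one group, the full symmetric group, and control a distance to the confidential partition rather than the law of the release.

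## 4. Our approach

### 4.1. The classification theorem

**Theorem 4.1.** *Let $G$ be any group of permutations of an infinite set. There are positive constants $c,C,m_0$, depending only on $G$, such that the following holds for all $m\ge m_0$, $\epsilon\in(0,1]$ and $\alpha\in[1/m,1/100]$.*

*(i) If $G$ is cellular of width $d$, then*

$$c\,\frac{m^{2d/(d+1)}}{\alpha\epsilon}\le n_G(m,\alpha,\epsilon)\le C\,\frac{m^{2d/(d+1)}}{\alpha\epsilon}.$$

*(ii) If $G$ is not cellular, then*

$$\frac{c}{\log m}\,\frac{m\,s(\lfloor m/\log^6m\rfloor)}{\alpha\epsilon}\le n_G(m,\alpha,\epsilon)\le\frac{2m\,s(m)}{\alpha\epsilon}.$$

*The upper bounds are attained by uniformly faithful mechanisms. The lower bounds on $n$ also hold for $(\epsilon,\delta)$-differentially private mechanisms with $\delta\le m/(40n)$.*

The range of $\delta$ is the largest possible up to the constant, since $K$ itself is $(0,m/n)$-differentially private. Since $s(\ell)>\ell$, the theorem has the following consequence.

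**Corollary 4.1.** *Fix $\alpha\le1/100$ and $\epsilon\le1$. Either $n_G$ is of exact order $m^{2d/(d+1)}$ for an integer $d\ge1$, or $n_G\ge m^{2-o(1)}$. Moreover, $n_G$ is polynomially bounded if and only if $s$ is, and it is finite for large $m$ if and only if $G$ is oligomorphic.*

### 4.2. Resampling mechanism

The first mechanism releases the shape of a real subsample, except with probability $\alpha$.

> **Algorithm 1** Resampling mechanism
>
> Given a dataset $\mathbf x$, a size $m$ and $\alpha\in(0,1)$;
>
> draw $z$ from $K(\cdot\mid\mathbf x)$;
>
> draw $T$ with $\mathbb P[T=t]=(1-\alpha)\alpha^t$ for $t\ge0$;
>
> **repeat $T$ times:** choose $i$ uniformly in $[m]$, and replace $z$ by a uniform choice among the shapes that agree with $z$ once coordinate $i$ is deleted;
>
> **return** $z$.

For a network, one step deletes an edge and inserts a random one. For ranks, it moves one observation to a random position in each ranking.

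**Proposition 4.1.** *Let $G$ be oligomorphic. Algorithm 1 is uniformly $(m,\alpha)$-faithful, and it is $\epsilon$-differentially private if*

$$n\ge m+\frac{m\,s(m-1)}{\alpha(e^\epsilon-1)}.$$

*Proof.* Faithfulness holds because $\mathbb P[T>0]=\alpha$.

Let $P$ be the Markov kernel of one step and put $s=s(m-1)$. Fix a representative of $z$, and let $A$ be the set of its entries outside coordinate $i$. The admissible shapes correspond to the orbits of $G_A$, so each is chosen with probability at least $1/s$.

Let $\mathbf x,\mathbf x'$ differ in one record. Write

$$K(\cdot\mid\mathbf x')=\Big(1-\frac mn\Big)K_0+\frac mnK_1,$$

where $K_0$ and $K_1$ are the laws given that this record is not sampled and is sampled, respectively. Under $K_1$ the record occupies a uniform position, and the other positions hold an ordered sample of the $n-1$ common records. Deleting a uniform coordinate under $K_0$ leaves the same law on the other positions. Hence $K_1\le sK_0P$.

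Since also $(1-m/n)K_0\le K(\cdot\mid\mathbf x)$, we get

$$K(\cdot\mid\mathbf x')\le K(\cdot\mid\mathbf x)+\frac{ms}{n-m}\,K(\cdot\mid\mathbf x)P.\tag{2}$$

The output law is $Q_n=(1-\alpha)\sum_t\alpha^tKP^t$, and it satisfies $Q_nP\le Q_n/\alpha$. Applying $(1-\alpha)\sum_t\alpha^tP^t$ to (2) gives

$$Q_n(\cdot\mid\mathbf x')\le\Big(1+\frac{ms}{\alpha(n-m)}\Big)Q_n(\cdot\mid\mathbf x)\le e^\epsilon Q_n(\cdot\mid\mathbf x).\qquad\square$$

### 4.3. A mechanism for cellular groups

For a cellular group, Proposition 4.1 asks for order $m^2$ records. We improve on it by using the fact that sampling makes cells with similar counts hard to tell apart.

The mechanism is a normalised upper envelope of the sampling law, in the spirit of the extension theorem of Borgs et al. (2018). To bound the envelope, we extract a common component from the laws of similar cells, an idea from the analysis of shuffling by Feldman et al. (2021).

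**Proposition 4.2.** *Let $G$ be cellular of width $d$. There is a constant $C$ such that a uniformly $(m,\alpha)$-faithful, $\epsilon$-differentially private mechanism exists whenever $m\ge20$, $\alpha\in[1/m,1)$, $\epsilon\in(0,1]$ and $n\ge Cm^{2d/(d+1)}/(\alpha\epsilon)$.*

*Proof.* We first work with $n_0\ge16m$ records and set $q=2m/n_0\le1/8$. We write $|f|$ for the total mass of a nonnegative function. Constants depend only on $G$.

*Step 1: binomial estimates.* Let $\beta_u$ be the $\mathrm{Bin}(u,q)$ mass function. We have $\beta_{w+1}-\beta_w=q(\beta_w(\cdot-1)-\beta_w)$, so unimodality gives

$$\|\beta_{w+1}-\beta_w\|_1=2q\max\beta_w\le2q\min\{1,C(qw)^{-1/2}\}.$$

Define the *level* of $u$ as $\lambda(u)=\lfloor2\sum_{w<u}\|\beta_{w+1}-\beta_w\|_1\rfloor$. Then

$$\lambda(u)\le\min\{u/2,\ C\sqrt{qu}\}.\tag{3}$$

Let $\overline\beta_\lambda$ and $\underline\beta_\lambda$ be the pointwise supremum and infimum of $\beta_u$ over all $u$ of level $\lambda$. The increments within a level have total $\ell_1$ norm at most $1/2$. Thus $|\overline\beta_\lambda|\le3/2$ and $|\underline\beta_\lambda|\ge1/2$.

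Put $R_\lambda(y)=(4q)^y\mathbb 1\{y>\lambda\}$, so that $|R_\lambda|\le8q\,2^{-\lambda}\le1$. Let $w>u$. There are two cases.

- If $y\le w/2$, then $\beta_w(y)/\beta_{w-1}(y)=(1-q)w/(w-y)\le2$.
- If $y>w/2$, then $\beta_w(y)\le2^wq^y\le(4q)^y$, and $y>\lambda(u)$ by (3).

Hence $\beta_w\le2\beta_{w-1}+R_{\lambda(u)}$. By induction,

$$\beta_{u+v}\le2^v\big(\beta_u+R_{\lambda(u)}\big),\qquad v\ge0.\tag{4}$$

*Step 2: profiles.* Regard each point of $F$ as a cell of size one and of its own kind. The *profile* of a multiset of records is the multiset of pairs (kind, vector of counts) over its nonempty cells. By property 2 of Definition 2.3, the profile determines the law of the shape of an ordered subsample.

We multiply nonnegative functions on profiles by convolution with respect to multiset union. This product is commutative and monotone, and it multiplies masses. A function of the count vector of one cell is viewed as a function on profiles, the zero vector giving the empty profile.

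Let $L(\cdot\mid\mathbf x)$ be the law of the profile obtained by keeping each record of $\mathbf x$ independently with probability $q$. If cell $i$ has counts $(u_{ia})_a$ in $\mathbf x$, then $L(\cdot\mid\mathbf x)=\prod_ib_i$, where $b_i=\bigotimes_a\beta_{u_{ia}}$. Define

$$U(z\mid\mathbf x)=\sup_{\mathbf x'\in\mathbb X^{n_0}}8^{-h(\mathbf x,\mathbf x')}L(z\mid\mathbf x').$$

*Step 3: a bound on the envelope.* Fix $\mathbf x$. Let $\mathcal I$ be a finite family consisting of the cells that meet $\mathbf x$, the points of $F$, and $n_0$ further cells of each infinite kind. The *class* of a cell is its kind together with the levels $(\lambda(u_{ia}))_a$. Let $\mathcal I_\gamma$ be the set of cells of class $\gamma$, and consider only classes for which it is nonempty.

For a class with levels $(\lambda_a)_a$, put

$$r_\gamma=\bigotimes_a(\overline\beta_{\lambda_a}+R_{\lambda_a})-\bigotimes_a\overline\beta_{\lambda_a},\qquad\text{so that}\qquad|r_\gamma|\le Cq\sum_a2^{-\lambda_a}.\tag{5}$$

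Let $h(\mathbf x,\mathbf x')=t$, and let $\mathbf x^+$ be $\mathbf x$ with the $t$ differing records of $\mathbf x'$ appended. By considering the event that the $t$ replaced records are all dropped, we get $L(\cdot\mid\mathbf x')\le(1-q)^{-t}L(\cdot\mid\mathbf x^+)$.

Relabelling cells that are empty in $\mathbf x$ does not affect profiles. We may therefore assume that the appended records lie in a set $\mathcal T\subset\mathcal I$ of at most $t$ cells. By (4), a cell $i$ that receives $v$ of them has law at most $2^v(b_i+r_{\gamma(i)})$. Therefore

$$L(\cdot\mid\mathbf x')\le4^t\sum_{S\subset\mathcal T}\ \prod_{i\in S}r_{\gamma(i)}\prod_{i\in\mathcal I\setminus S}b_i.\tag{6}$$

Next we remove the dependence on which cells of a class belong to $S$. Let $\theta=2^{-d}$, and let $g_\gamma$ be $\bigotimes_a\underline\beta_{\lambda_a}$ normalised to mass one. For $i\in\mathcal I_\gamma$ we can write $b_i=\theta g_\gamma+(1-\theta)b_i'$, where $b_i'$ is a probability. For $k\ge0$ define

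$$D_{\gamma,k}=\sum_{E\subset\mathcal I_\gamma,\ |E|\ge k}\theta^{|E|}(1-\theta)^{|\mathcal I_\gamma\setminus E|}\,g_\gamma^{\,|E|-k}\prod_{i\in\mathcal I_\gamma\setminus E}b_i'.$$

This function has mass at most one. If $S\subset\mathcal I_\gamma$ has $k$ elements, the terms with $E\supset S$ sum to $\theta^k\prod_{i\in\mathcal I_\gamma\setminus S}b_i$. Hence each of the at most $2^t$ terms of the sum in (6) is bounded by

$$W=\prod_\gamma\sum_{k\ge0}(r_\gamma/\theta)^kD_{\gamma,k}.$$

The function $W$ does not depend on $\mathbf x'$, so $U(\cdot\mid\mathbf x)\le W$. Setting $\eta=\sum_\gamma|r_\gamma|/\theta$, we obtain

$$|U(\cdot\mid\mathbf x)|\le\prod_\gamma(1-|r_\gamma|/\theta)^{-1}\le(1-\eta)^{-1}\qquad\text{if }\eta<1.\tag{7}$$

*Step 4: counting classes.* Let $\Lambda=m^{1/(d+1)}$. Over the classes of one kind with all levels at most $\Lambda$, the sum of $\sum_a2^{-\lambda_a}$ is at most $2d(\Lambda+1)^{d-1}$.

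By (3), every other class contains a cell with at least $\Lambda^2/(Cq)$ records. There are thus at most $Cqn_0/\Lambda^2=2Cm/\Lambda^2$ such classes. From (5),

$$\eta\le Cq\,m^{(d-1)/(d+1)}=2C\,m^{2d/(d+1)}/n_0.$$

We choose $n_0$ of order $m^{2d/(d+1)}/\alpha$, so that $\eta\le\alpha/2$ for every $\mathbf x$.

*Step 5: the mechanism.* Draw a profile from $U(\cdot\mid\mathbf x)/|U(\cdot\mid\mathbf x)|$. The envelopes of neighbouring datasets are within a factor 8, so this is $(\log64)$-differentially private. By (7) and $U\ge L$, its law is at least $(1-\alpha/2)L(\cdot\mid\mathbf x)$.

If the profile has at least $m$ records, output the shape of an ordered subsample of size $m$. Otherwise output a fixed shape. Under $L$, the second case has probability at most $e^{-m/4}\le\alpha/2$, and the first case gives exactly $K(\cdot\mid\mathbf x)$. The mechanism is therefore uniformly $(m,\alpha)$-faithful.

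Finally, apply it to $n_0$ records drawn without replacement out of $n\ge63n_0/\epsilon$. Uniform faithfulness is preserved, and amplification by subsampling gives $\epsilon$-differential privacy. $\square$

## 5. Optimality

Throughout this section, $Q_n$ is $(m,\alpha)$-faithful and $(\epsilon,\delta)$-differentially private, with $\epsilon\le1$, $\alpha\le1/100$ and $\delta\le m/(40n)$.

### 5.1. The cost of recognisable records

The first lemma adapts the random-support argument of Raskhodnikova et al. (2021) to shapes. We write $\mathbf Y^{j\to e}$ for the tuple $\mathbf Y$ with coordinate $j$ overwritten by $e$.

**Lemma 5.1.** *Let $p_0$ be finitely supported, let $\mathbf Y\sim p_0^{\otimes m}$, and let $e_1,\dots,e_k\in\mathbb X$. Let $\psi:\mathbb X^m\to\{0,\dots,k\}$ be $G$-invariant and nonzero on only finitely many shapes. Suppose that*

$$\mathbb P[\psi(\mathbf Y)\ne0]\le\alpha,\qquad\mathbb P[\psi(\mathbf Y^{j\to e_i})=i]\ge3/4\quad\text{for all }i,j.$$

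*Then $n\ge mk/(1000\,\alpha\epsilon)$.*

*Proof.* Put $w=20\alpha/m$ and $r=\lceil k/16\rceil$. Draw $\xi_1,\dots,\xi_r$ independently and uniformly from $[k]$. Run the mechanism on a sample $\mathbf X$ from

$$p=(1-w)p_0+\frac wr\sum_{a=1}^r\delta_{e_{\xi_a}}.$$

A real sample of size $m$ contains exactly one draw from the second component with probability at least $mw(1-mw)\ge16\alpha$. On such a real sample, $\psi$ therefore lies in $\{\xi_1,\dots,\xi_r\}$ with overall probability at least $12\alpha$. Faithfulness and symmetry give

$$r\,\mathbb P[\psi(Z)=\xi_1]\ge11\alpha.\tag{8}$$

Let $p'$ be $p$ with the term $a=1$ removed and the rest renormalised. Let $Z'$ be the output on a sample $\mathbf X'$ from $p'$. The second component of $p'$ has weight $w'\le2w(r-1)/r$, so faithfulness gives $\mathbb P[\psi(Z')\ne0]\le mw'+2\alpha$. Since $\xi_1$ is independent of $Z'$,

$$r\,\mathbb P[\psi(Z')=\xi_1]\le\frac{2mw(r-1)+2\alpha r}{k}\le\frac92\alpha.$$

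We can obtain $\mathbf X$ from $\mathbf X'$ by overwriting each record with $e_{\xi_1}$, independently with probability $w/r$. The number $N$ of overwritten records is independent of $\mathbf X'$ and of the $\xi_a$. It satisfies $\mathbb E[e^{\epsilon N}]\le e^u$, where $u=n(w/r)(e^\epsilon-1)$. By (1) and $e^u-1\le ue^u$,

$$r\,\mathbb P[\psi(Z)=\xi_1]\le e^u\Big(\frac92\alpha+\delta nw\Big)\le5\alpha e^u.$$

Comparing with (8) gives $u\ge\log2.2>0.78$. On the other hand $u\le640\,\alpha\epsilon n/(mk)$, and the claim follows. $\square$

### 5.2. Cellular groups

**Proposition 5.1.** *Let $G$ be cellular of width $d$. If $m$ is large and $\alpha\ge1/m$, then $n\ge c\,m^{2d/(d+1)}/(\alpha\epsilon)$.*

*Proof.* For $d=1$, apply Lemma 5.1 with $k=1$, a point mass $p_0$, any other point $e_1$, and $\psi$ the indicator of non-constant tuples.

For $d\ge2$, put $R=\lfloor(m/(512d^2))^{1/(d+1)}\rfloor$. Let $v_1,\dots,v_k$ be the strictly decreasing $(d-1)$-tuples with entries in $\{R+1,\dots,2R\}$. Then $k=\binom R{d-1}\ge c\,m^{(d-1)/(d+1)}$.

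Take $k$ cells of size $d$. Set $e_i=(i,d)$, and set $p_0(i,a)=v_{ia}/V$ for $a<d$, where $V\le2dR^d$ is the normalising constant. Put $\mu=m/V$, so that $\mu\ge256dR$.

Define $\psi(\mathbf y)=i$ if the following conditions hold, and $\psi(\mathbf y)=0$ if they hold for no $i$:

- exactly one value occurs once in $\mathbf y$, and it lies in a cell of size $d$;
- the multiplicities of the other points of that cell, divided by $\mu$, rounded to the nearest integer and sorted, equal $v_i$.

This map is invariant because $G$ permutes the cells.

Each atom of $p_0$ has expected multiplicity at least $R^2$. By Chernoff's bound, all atoms occur at least three times in $\mathbf Y$, except with probability at most $me^{-R^2/8}\le1/m$. On this event $\psi(\mathbf Y)=0$.

Each multiplicity has variance at most $2R\mu$. By Chebyshev's inequality, those in cell $i$ are all within $\mu/4$ of their means $\mu v_{ia}$, except with probability at most $32dR/\mu\le1/8$. Overwriting a coordinate changes a multiplicity by at most $1<\mu/4$. Hence $\psi(\mathbf Y^{j\to e_i})=i$ with probability at least $3/4$, and Lemma 5.1 applies. $\square$

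### 5.3. Breaking the symmetry

A *coloured set* is a finite nonempty $B\subset\mathbb X$ with a map $\chi:B\to[\kappa]$. Let $G_{[B]}$ be the subgroup that maps $B$ onto itself and preserves colours. Colours can be encoded in frequencies.

**Lemma 5.2.** *Suppose that $G_{[B]}$ has at least $k$ orbits on $\mathbb X\setminus B$, that $m\ge600|B|\kappa^2\log m$, and that $\alpha\ge1/m$. Then $n\ge mk/(1000\,\alpha\epsilon)$.*

*Proof.* Choose $e_1,\dots,e_k$ in distinct orbits. Set $p_0(b)=(\kappa+\chi(b))/V$ for $b\in B$, where $V\le2\kappa|B|$. Put $\mu=m/V\ge300\kappa\log m$.

Given $\mathbf y$, colour each repeated value by the integer nearest to its multiplicity divided by $\mu$, minus $\kappa$. Set $\psi(\mathbf y)=i$ if exactly one value $e$ occurs once, and some $g\in G$ maps the coloured set of repeated values onto $B$ and maps $e$ to $e_i$. Otherwise set $\psi(\mathbf y)=0$. At most one $i$ qualifies, since two such elements $g$ differ by an element of $G_{[B]}$. The map $\psi$ is invariant and is nonzero on finitely many shapes.

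By Chernoff's bound, all multiplicities in $\mathbf Y$ are within $\mu/4$ of their means, except with probability at most $2|B|e^{-\mu/(96\kappa)}\le1/m$. On this event every point of $B$ is repeated and correctly coloured, even after one coordinate is overwritten. Thus $\psi(\mathbf Y)=0$ and $\psi(\mathbf Y^{j\to e_i})=i$, and Lemma 5.1 applies. $\square$

The extension number refers to $G_A$, which fixes $A$ pointwise. Giving each point of $A$ its own colour would require $m\ge|A|^3$. Instead we mark the orbits at random, as in the motion lemma of Russell and Sundaram (1998). Some symmetries may survive, but they fix most orbits, and this is enough.

**Lemma 5.3.** *Let $G$ be oligomorphic and $\ell\ge2$.*

*(a) If $s(\ell)\ge202\,\ell\log\ell$, there is a coloured set with $\kappa=2$ and $|B|\le50\,\ell\log\ell$ such that $G_{[B]}$ has at least $s(\ell)/4$ orbits on $\mathbb X\setminus B$.*

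*(b) If $s_\infty(\ell)\ge\ell/r$, there is a coloured set with $\kappa=1+\lceil24r\log_2\ell\rceil$ and $|B|\le\ell+\kappa s(\ell)$ such that $G_{[B]}$ has at least $\ell/(2r)$ orbits on $\mathbb X\setminus B$.*

*Proof.* In (a), take $A$ of size $\ell$ attaining $s(\ell)$, and let $\Omega$ be the set of $G_A$-orbits in $\mathbb X\setminus A$. In (b), take $A$ of size $\ell$ attaining $s_\infty(\ell)$, and let $\Omega$ be the set of infinite $G_A$-orbits.

The setwise stabiliser of $A$ induces a group $H$ of permutations of $\Omega$. Since $G_A$ acts trivially on $\Omega$, we have $|H|\le\ell!$.

Give each $\omega\in\Omega$ an independent random *mark*, which is a subset of $\{2,\dots,\kappa\}$. Put $\theta=24\,\ell\log\ell/|\Omega|$.

- In (a), $|\Omega|\ge200\,\ell\log\ell$, so $\theta\le1/2$. The mark is $\{2\}$ with probability $\theta$ and is empty otherwise.
- In (b), the mark is a uniformly random subset.

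In both cases two independent marks agree with probability at most $e^{-\theta}$.

Suppose $g\in H$ moves more than $|\Omega|/4$ members of $\Omega$. Splitting its cycles gives at least $|\Omega|/12$ disjoint pairs $\{\omega,g\omega\}$. So $g$ preserves the marks with probability at most $e^{-\theta|\Omega|/12}=\ell^{-2\ell}$.

Let $H'$ be the subgroup of $H$ that preserves the marks. By a union bound, with probability at least $3/4$ every element of $H'$ fixes at least $3|\Omega|/4$ members. The number of orbits of a finite group is its average number of fixed points, so $H'$ then has at least $3|\Omega|/4$ orbits on $\Omega$.

Fix marks with this property. In (a), Markov's inequality lets us also require that at most $48\,\ell\log\ell\le|\Omega|/4$ marks are nonempty.

Let $B$ consist of $A$, with colour 1, together with one point of each $\omega$ for each colour in its mark, all these points being distinct. Every element of $G_{[B]}$ stabilises $A$ and induces an element of $H'$. Hence points lying in different $H'$-orbits of $\Omega$ lie in different $G_{[B]}$-orbits.

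In (a), at least $|\Omega|/2\ge s(\ell)/4$ of the $H'$-orbits carry the empty mark, and so avoid $B$. In (b), every $\omega$ is infinite and so contains points outside $B$. $\square$

### 5.4. Proof of the classification

It remains to show that Lemma 5.3 applies to every oligomorphic group that is not cellular. The following result is proved in Appendix A.

**Proposition 5.2.** *An oligomorphic group on an infinite set satisfies at least one of the following:*

1. *there is $r$ such that $s_\infty(\ell)\ge\ell/r$ for all $\ell$;*
2. *$s(\ell)\ge\ell^2/5$ for all large $\ell$;*
3. *$G$ is cellular.*

*Proof (Theorem 4.1).* Part (i) follows from Propositions 4.2 and 5.1.

For part (ii), suppose first that $s(\ell_0)=\infty$ for some $\ell_0\ge1$. There are sets of size $\ell_0$ whose pointwise stabilisers have arbitrarily many orbits. Colouring their points with distinct colours, Lemma 5.2 shows that no finite $n$ suffices for large $m$. Both bounds in (ii) are then infinite, as claimed.

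Now let $G$ be oligomorphic. The upper bound follows from Proposition 4.1. For the lower bound put $\ell=\lfloor m/\log^6m\rfloor$, with $m$ large.

If $s(\ell)\ge202\,\ell\log\ell$, Lemmas 5.3(a) and 5.2 give $n\ge m\,s(\ell)/(4000\,\alpha\epsilon)$.

Otherwise alternative 2 of Proposition 5.2 fails, so alternative 1 holds. The coloured set of Lemma 5.3(b) satisfies $|B|\kappa^2\log m=O(\ell\log^5m)=o(m)$. Lemma 5.2 therefore applies with $k\ge\ell/(2r)\ge s(\ell)/(404\,r\log m)$. $\square$

## 6. Mechanism's utility

### 6.1. Frequentist and Bayesian utility

Total variation does not increase when a statistic is applied. An invariant test run on a faithful release therefore has level and power within $\alpha$ of their values on a real sample of size $m$. The same bound holds jointly for any number of invariant analyses, even if they are chosen after seeing the release.

The next result gives a version of the Bayesian property sought by Lazzarini (2023). It holds for all priors at once, with a mechanism that depends on none of them.

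**Proposition 6.1.** *Let $G$ be oligomorphic with measurable orbits on tuples, and let $Q_n$ be measurable and uniformly $(m,\alpha)$-faithful. Let $\tilde p\sim\pi$, $\mathbf X\mid\tilde p\sim\tilde p^{\otimes n}$ and $Z\mid\mathbf X\sim Q_n$. Let $\pi(\cdot\mid z)$ be the posterior of $\tilde p$ in this model, and let $\pi^{\rm real}(\cdot\mid z)$ be its posterior given that a real sample of size $m$ has shape $z$. Then*

$$\mathbb E\,\|\pi(\cdot\mid Z)-\pi^{\rm real}(\cdot\mid Z)\|_{\rm TV}\le2\alpha.$$

*Proof.* Let $J$ and $J'$ be the joint laws of $\tilde p$ with the released and the real shape, respectively. Then $\|J-J'\|_{\rm TV}\le\alpha$. Let $J''$ combine the shape marginal of $J$ with the conditional law $\pi^{\rm real}$, defined arbitrarily on null shapes.

The expectation in the statement equals $\|J-J''\|_{\rm TV}$. The distance between $J'$ and $J''$ equals that between their shape marginals, which is at most $\alpha$. The triangle inequality concludes the proof. $\square$

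### 6.2. Examples

The rows of Table 1 come from the following groups.

| $\mathbb X$ | $G$ | $s(\ell)$ |
|---|---|---|
| $\mathbb N\times[d]$ | relabellings of $\mathbb N$ | $d(\ell+1)$ |
| $\mathbb N^t$, $t\ge2$ | automorphisms of the tree of prefixes | $t\ell+1$ |
| $\mathbb N^2$ | one relabelling applied to both endpoints | $(2\ell+1)^2+1$ |
| $\mathbb R^r$ | increasing bijections of each axis | $(2\ell+1)^r$ |
| $\mathbb N^r$, $r\ge2$ | a separate relabelling of each attribute | $(\ell+1)^r$ |
| vertices of the countable random graph | graph automorphisms | $2^\ell+\ell$ |

Table 2: Groups and extension numbers, in the order of Table 1.

The first group is cellular of width $d$. In a cellular group $s_\infty$ is bounded by $\sum_jd_j$, by property 2 of Definition 2.3. In the other five groups $s_\infty$ is unbounded, so part (ii) of Theorem 4.1 applies.

## 7. Conclusions

We determined, for every symmetry, the cost of private synthetic data that can replace a real sample in all invariant analyses. The cost is linear only for cellular groups of width one, which amount to partitions within finitely many strata. Sharing species between two populations raises the exponent to $4/3$, and adding a second level of nesting raises it to 2. Approximate differential privacy does not improve these rates until $\delta$ is of the order at which a raw subsample is already private.

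Several questions remain open:

- Can the logarithmic factors in Theorem 4.1(ii) be removed, and which exponents above 2 occur besides the integers?
- The mechanism of Proposition 4.2 is defined through a supremum over datasets. Can its rate be attained in polynomial time for every width?
- Our lower bounds concern the worst population. How much smaller is the cost for populations drawn from a hierarchical Pitman-Yor process or an edge-exchangeable model?

## A. Appendix A - Additional proofs

Proposition 5.2 is close to known results in model theory, in particular the characterisation of cellular structures by Braunfeld and Laskowski (2022). Step 2 below is the standard exchange argument for strongly minimal sets (Baldwin and Lachlan (1971)). We give a direct proof in the language of groups.

We use the following fact (Brailovsky et al. (1995)).

**Lemma A.1.** *If a group $N$ acts on $\mathbb X$ and $\sup_{g\in N}|gY\triangle Y|<\infty$, then $Y$ differs by a finite set from an $N$-invariant set.*

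*Proof.* The indicators of the sets $gY$ form a bounded invariant subset of the affine Hilbert space $\mathbb 1_Y+\ell^2(\mathbb X)$, on which $N$ acts by isometries. The circumcentre $f$ of this subset is invariant, and $\{f>1/2\}$ is the required set. $\square$

*Proof (Proposition 5.2).* Note that each $G_A$ has finitely many orbits on each power of $\mathbb X$.

*Step 1: infinite orbits.* We consider subsets of $\mathbb X$ modulo finite sets. Let $\mathcal B_r$ be the Boolean algebra generated by the orbits of all $G_B$ with $|B|\le r$.

Suppose some $\mathcal B_r$ is infinite. For any finite $A$, the orbits of $G_A$ generate a finite algebra. So some orbit of some $G_B$, with $|B|\le r$, splits an infinite $G_A$-orbit into two infinite parts. Then $G_{A\cup B}$ has more infinite orbits than $G_A$. Iterating gives alternative 1.

Suppose now that every $\mathcal B_r$ is finite. Let $N^r$ be the kernel of the action of $G$ on $\mathcal B_r$, a normal subgroup of finite index. There is a finite set $B_r$ such that every element of $\mathcal B_r$ has a $G_{B_r}$-invariant representative $Y$. In particular $G_{B_r}\subset N^r$.

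Let $\mathbf b$ enumerate $B_r$. For $g\in N^r$, the number $|gY\triangle Y|$ is finite and depends only on the shape of $(\mathbf b,g\mathbf b)$. It is therefore bounded. By Lemma A.1, every element of $\mathcal B_r$ is represented by a union of $N^r$-orbits.

The $N^r$-orbits are the classes of a $G$-invariant equivalence relation with finitely many classes. Only finitely many invariant equivalence relations exist, since $\mathcal S_2$ is finite. Hence $|\mathcal B_r|$ is bounded, and the increasing sequence $\mathcal B_r$ is constant from some $r$ on. Fix such an $r$. Put $N=N^r$, and let $\mathbb X_1,\dots,\mathbb X_t$ be the infinite $N$-orbits.

For finite $A$, the group $N_A$ contains $G_{A\cup B_r}$. It thus has finitely many orbits, and each represents an element of $\mathcal B_r$. Each orbit is therefore finite, or cofinite in some $\mathbb X_j$.

Let $\mathrm{cl}(A)$ be the union of the finite $G_A$-orbits. Since $N_A$ has finite index in $G_A$, this is also the union of the finite $N_A$-orbits. We have shown that

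$$N_A\text{ is transitive on }\mathbb X_j\setminus\mathrm{cl}(A)\quad\text{for all finite }A\text{ and all }j.\tag{9}$$

*Step 2: exchange.* The operator $\mathrm{cl}$ is monotone and commutes with $G$. The set $\mathrm{cl}(A)$ contains $A$, and its size is bounded in terms of $|A|$. Also $\mathrm{cl}(\mathrm{cl}(A))=\mathrm{cl}(A)$, because $G_{\mathrm{cl}(A)}$ has finite index in $G_A$. Writing $Aa$ for $A\cup\{a\}$, we claim that

$$b\in\mathrm{cl}(Aa)\setminus\mathrm{cl}(A)\ \Longrightarrow\ a\in\mathrm{cl}(Ab).\tag{10}$$

Suppose this fails for some $a\in\mathbb X_i$ and $b\in\mathbb X_j$. Choose distinct $b_1,\dots,b_M\in\mathbb X_j\setminus\mathrm{cl}(A)$, and then $a'\in\mathbb X_i\setminus\mathrm{cl}(Ab_1\dots b_M)$. By two applications of (9), each pair $(a',b_k)$ lies in the $N_A$-orbit of $(a,b)$. So $\mathrm{cl}(Aa')$ contains every $b_k$, which is impossible for large $M$. This proves (10).

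Call a tuple *independent* if no entry lies in the closure of the others. By (10), appending a point outside the closure preserves independence. By (9), two independent tuples whose corresponding entries lie in the same $\mathbb X_j$ are in the same $N$-orbit.

*Step 3: closures that need two points.* Suppose that $\mathrm{cl}(A)\ne\bigcup_{a\in A}\mathrm{cl}(a)$ for some finite nonempty $A$, and take $A$ of minimal size. Then $A$ is independent, $|A|\ge2$, and some point of $\mathrm{cl}(A)$ lies in the closure of no proper subset.

Write $A=Dab$ with $a\ne b$ outside $D$. Extend $D$ to an independent tuple by points $a_1,\dots,a_\ell$ in the $N$-orbit of $a$ and points $b_1,\dots,b_\ell$ in the $N$-orbit of $b$. By Step 2, the sets

$$E_{ij}=\mathrm{cl}(Da_ib_j)\setminus\big(\mathrm{cl}(Da_i)\cup\mathrm{cl}(Db_j)\big)$$

are nonempty. They are invariant under the pointwise stabiliser of the whole tuple.

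They are also disjoint. Indeed, if $e\in E_{ij}\cap E_{i'j'}$ with $i\ne i'$, then (10) gives

$$a_i\in\mathrm{cl}(Db_je)\subset\mathrm{cl}(Db_ja_{i'}b_{j'}),$$

which contradicts independence. The case $j\ne j'$ is symmetric. Hence $s(2\ell+|D|)\ge\ell^2$ for all $\ell$, which gives alternative 2.

*Step 4: cells.* In the remaining case, $\mathrm{cl}(A)=\bigcup_{a\in A}\mathrm{cl}(a)$ for all finite nonempty $A$. Put $F=\mathrm{cl}(\emptyset)$. By (10), the sets $\mathrm{cl}(a)\setminus F$, for $a\notin F$, partition $\mathbb X\setminus F$ into finite cells. The group $G$ preserves $F$ and permutes these cells.

Define the kinds to be the $N$-orbits of cells. There are finitely many kinds, and each contains infinitely many cells of a common size. Since $\mathrm{cl}(A)$ is the union of $F$ and the cells meeting $A$, (9) shows that

$$N_A\text{ is transitive on the cells of a given kind that do not meet }A.\tag{11}$$

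It remains to number the points of the cells consistently. Fix a kind. Take an infinite sequence of distinct cells of this kind, order the points of each arbitrarily, and fix a non-principal ultrafilter on the indices of the sequence. For finite $A$, let $\tau_A$ be the $N_A$-orbit of tuples that contains ultrafilter-almost all terms. Then $\tau_{A'}\subset\tau_A$ whenever $A\subset A'$.

By (11), a cell $E$ of this kind that does not meet $A$ has an ordering in $\tau_A$. Since $E$ has finitely many orderings and the $\tau_A$ decrease, one ordering lies in $\tau_A$ for every finite $A$ disjoint from $E$. We use this ordering to number the points of $E$.

Now consider any tuple, a cell $E$ that it meets, and a cell $E'$ of the same kind that it does not meet. Let $A$ be the set of entries outside $E$. The numberings of $E$ and $E'$ both lie in $\tau_A$. So replacing the entries in $E$ by the corresponding points of $E'$ does not change the shape.

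On a given tuple, any permutation of cells within kinds is a composition of such replacements, passing through unused cells. Property 2 of Definition 2.3 follows, and $G$ is cellular. $\square$
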